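\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}
\newtheorem*{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rndhh}{$\text{RND}_{\text{HH}}$}
\newtheorem*{hhproblem}{\rndhh{} problem}
\newtheorem*{ocstproblem}{Optimum communication spanning tree problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\universe}{\mathcal{U}}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\EM}{EM}

\begin{document}

\title{Hierarchical hubbing is hard to approximate\\ on series-parallel networks and in the plane}
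\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hierarchical hubbing routes all the traffic of a network along a tree of hubs. Olver showed that the cheapest one can be found efficiently when the possible demands are those routable on a capacitated tree. For general demands, a random tree embedding gives an $O(\log N)$-approximation on an $N$-node network, however many terminals each node hosts.

We show that this is optimal up to a factor $O(\log\log N)$, even for a single, known traffic matrix on a fixed series-parallel network or a fixed square grid, when nodes may host arbitrarily many terminals. It follows that Hu's optimum communication spanning tree problem has no constant-factor approximation even for points in the Euclidean plane. These lower bounds assume $\mathrm{P}\neq\mathrm{NP}$ and use the recently announced proof of the Unique Games Conjecture. We also show that the class of series-parallel networks is minimal for this hardness: on every proper minor-closed subclass there is a randomized constant-factor approximation.
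\end{abstract}

\section{Introduction}

\subsection{Robust network design}
In robust network design~\cite{BK}, capacity is bought in advance so that each of a given set of traffic patterns can be carried. The network is a connected undirected graph $G=(V,E)$, and a unit of capacity on edge $e$ costs $c(e)\ge 0$. We write $d_G$ for the resulting shortest path metric. There is a set $W$ of \emph{terminals}, and terminal $i$ is located at a node $\loc(i)\in V$. A \emph{traffic matrix} $D$ gives a demand $D_{ij}\geq 0$ for each unordered pair of terminals, and the \emph{universe} $\universe$ is the set of matrices that may occur. We assume that linear functions can be maximized efficiently over $\universe$.

The best known universe is the hose model, which bounds the total demand at each terminal. There it is optimal, among all routings that fix one path per pair, to send everything through a single hub~\cite{GOS}. For other universes a single hub can be very expensive, which suggests using several.

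\begin{remark}\label{rem:colocated}
We let several terminals share a node, as customers share a point of presence. The usual formulation with $W\subseteq V$ is recovered by giving each terminal its own pendant edge of cost zero. This preserves both planarity and being \emph{series-parallel}, by which we mean having no $K_4$ minor. Throughout, the size $N$ of the network does not count these pendant nodes.
\end{remark}

\subsection{Hierarchical hubbing}
Routing through a tree of hubs was introduced by Olver and Shepherd~\cite{OS}. Fr\'echette, Shepherd, Thottan and Winzer~\cite{FSTW} made the choice of the tree part of the problem.

\begin{hhproblem}
Choose a tree $T$ with leaf set $W$, a map $\phi:V(T)\to V$ extending $\loc$, and for each edge $f=xy$ of $T$ a $\phi(x)$-$\phi(y)$ path in $G$, called a \emph{cable}. The capacity of this cable is the maximum, over $D\in\universe$, of the total demand between the two sides of $f$. Minimize the sum over all cables of capacity times path cost.
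\end{hhproblem}

For a given $T$, dynamic programming finds the best placement of the hubs~\cite{OS}. Olver~\cite{Olver} proved that if $\universe$ consists of the matrices routable on a capacitated tree, then that same tree is an optimal choice of $T$. He raised the question of which universes make the problem tractable. In general \rndhh{} contains the Steiner tree problem, and so is APX-hard. The random tree embeddings of~\cite{FRT} give an $O(\log N)$-approximation, by an argument of Gupta that we recall in Section~\ref{sec:embed}. Fr\'echette et al.\ left open whether a constant factor is possible.

\subsection{A single traffic matrix}
The simplest universe is $\universe=\{D\}$. It is also one extreme of the capped hose model studied in~\cite{FSTW}. As noted there, \rndhh{} then becomes essentially the metric case of a problem posed by Hu~\cite{Hu} in 1974.

\begin{ocstproblem}
Given a finite set $W$ of points in a metric space and a matrix $D$, find a spanning tree $T$ on $W$ that minimizes $\sum_{\{i,j\}}D_{ij}\,d_T(i,j)$. The length of a tree edge is the distance between its ends.
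\end{ocstproblem}

Hu solved the case of equal distances, and there is an approximation scheme for equal demands~\cite{WLBCRT}. Peleg and Reshef~\cite{PR} gave a logarithmic approximation for Euclidean instances of fixed dimension, and~\cite{FRT} gives one in every metric. The strongest published hardness result we know of is APX-hardness for general metrics~\cite{Reshef}.

One might expect simple networks to be much easier. The Steiner tree problem, for instance, is polynomial on series-parallel graphs and has an approximation scheme in the plane~\cite{Arora}. It is true that random trees need logarithmic stretch on grids~\cite{AKPW} and on series-parallel graphs~\cite{GNRS}. But this says only that the best tree can cost much more than shortest path routing; it does not stop an algorithm from finding that tree. We will see that, in the worst case on these networks, an efficient algorithm can do hardly better than a random tree chosen without looking at the traffic.

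\section{Hardness on series-parallel networks and in the plane}

Our lower bounds are reductions from Unique Games. The NP-hardness of that problem was conjectured by Khot~\cite{Khot}, and a proof appears in the recent preprint~\cite{UG}. We state it as Theorem~\ref{thm:ug} below. A reader who prefers not to rely on the preprint should read ``NP-hard'' as ``NP-hard under the Unique Games Conjecture''.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the following holds for every sufficiently large fixed $N$. It is NP-hard to approximate \rndhh{} with a single traffic matrix within a factor $c\log N/\log\log N$ on each of these networks, with unit edge costs:
\begin{enumerate}
\item[(i)] a certain series-parallel network with at most $N$ nodes;
\item[(ii)] the $N\times N$ grid.
\end{enumerate}
The input consists of the terminals (any number per node) and the matrix.
\end{theorem}

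\begin{corollary}\label{cor:plane}
The optimum communication spanning tree problem for distinct points in the Euclidean plane is NP-hard to approximate within any constant factor.
\end{corollary}

The factor in Theorem~\ref{thm:main} depends on the size of the network, not on the size of the input. In the formulation with $W\subseteq V$, it rules out every constant factor on series-parallel networks, by Remark~\ref{rem:colocated}.

\subsection{Preliminaries}
We write $[A]$ for the indicator of an event $A$. Given terminals and a single matrix $D$, let $\opt(G)$ be the optimal value of \rndhh{} on $G$. In this section, all edges of a given network have the same positive cost.

\begin{definition}
An \textbf{unfolded hubbing} into $G$ consists of a finite tree $T$, a graph homomorphism $\phi:T\to G$, and a node $p(i)$ of $T$ with $\phi(p(i))=\loc(i)$ for each terminal $i$. The length of an edge of $T$ is the cost of its image. The cost of the unfolded hubbing is $\sum_{\{i,j\}}D_{ij}\,d(i,j)$, where $d(i,j)=d_T(p(i),p(j))$.
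\end{definition}

The minimum cost of an unfolded hubbing is $\opt(G)$. Indeed, in a hierarchical hubbing the pair $\{i,j\}$ pays $D_{ij}$ times the cost of each cable between $i$ and $j$. Subdividing each tree edge according to its cable, and contracting the edges with trivial cables, gives an unfolded hubbing of the same cost. Conversely, attach each terminal $i$ to $p(i)$ by a trivial cable and repeatedly delete leaves that are not terminals.

We will specify a matrix $D$ by writing the cost as a nonnegative combination of the distances $d(i,j)$.

A \emph{unique game} consists of a graph with vertex set $U$, a probability distribution on its edges, an alphabet $\Sigma$, and a permutation $\pi_{uu'}=\pi_{u'u}^{-1}$ of $\Sigma$ for each edge $uu'$. Its \emph{value} is the maximum, over labelings $\lambda:U\to\Sigma$, of the probability that a random edge satisfies $\pi_{uu'}(\lambda(u))=\lambda(u')$.

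\begin{theorem}[\cite{UG}]\label{thm:ug}
For every $\varepsilon\in(0,1/2)$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish unique games of value at least $1-\varepsilon$ from those of value at most $\varepsilon$.
\end{theorem}

For a bit string $x$, let $x^i$ be $x$ with bit $i$ flipped. The \emph{influence} of bit $i$ on a function $f$ is $\Pr(f(x)\ne f(x^i))$, for uniform $x$.

\begin{theorem}[\cite{KKL}; see {\cite[Section 9.6]{OD}}]\label{thm:kkl}
For every $K$ there is a $\kappa>0$ with the following property. If a $\{0,1\}$-valued function of any number of bits has mean in $[1/4,3/4]$, and its influences sum to at most $K$, then some bit has influence at least $\kappa$.
\end{theorem}

\subsection{Main theorem}
Fix an integer $J\ge2$, the number of \emph{scales}. Let $k$ be the least integer with $(4/5)^k\le 1/(4J^6)$, so that $k=O(\log J)$. Put $r_1=1$, and for $1\le j\le J$ put
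\[
\ell_j=20Jr_j,\qquad w_j=20^k\ell_j,\qquad r_{j+1}=2w_j .
\]
Let $M=r_{J+1}$; then $M=J^{O(J)}$. We call the integers $0,\dots,M$ \emph{times}. Partition $(0,M]$ into consecutive intervals of length $\ell_j$, the \emph{blocks} of scale $j$. Partition it also into consecutive intervals of length $2w_j$, the \emph{frames} of scale $j$.

The network $S$ has a node $(t,\beta)$ for each time $t$ and each choice of bits $\beta_j$ for the scales $j$ with $\ell_j\nmid t$. Nodes $(t-1,\beta)$ and $(t,\beta')$ are joined by an edge of cost $1$ if $\beta$ and $\beta'$ agree wherever both are defined. Over a block of scale $j$, with the bits of larger scales fixed, $S$ consists of two parallel chains, one for each value of $\beta_j$. Each chain is a series composition of the corresponding graphs of scale $j-1$, or of edges if $j=1$. So $S$ is series-parallel, a variant of the diamond graphs of~\cite{GNRS}. It has at most $2^J(M+1)$ nodes. An assignment $x$ of a bit to every block determines a path $P(x)$ in $S$ with one node at each time.

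The network $Q$ is the infinite grid with node set $(\frac1J\Z)^2$ and edges of cost $1/J$. We map the nodes of $S$ into $Q$ by
\begin{equation}\label{eq:psi}
\psi(t,\beta)=\Bigl(t,\ \frac1J\sum_{j:\,\ell_j\nmid t}\beta_j\dist(t,\ell_j\Z)\Bigr)\in[0,M]^2 .
\end{equation}
Each coordinate changes by at most $1$ along an edge of $S$. Terminals located in $S$ will also be regarded as located in $Q$, through $\psi$. We prove a statement about both networks at once.

\begin{theorem}\label{thm:gap}
For every fixed $J\geq 2$, given terminals located in $S$ and a traffic matrix, it is NP-hard to distinguish $\opt(S)\le 10$ from $\opt(Q)>J/3520$.
\end{theorem}

If $Q'$ is a square subgrid of $Q$ covering $[0,M]^2$, then $\opt(Q)\le\opt(Q')\le2\opt(S)$. So Theorem~\ref{thm:gap} gives hardness within a factor $\Omega(J)$ on both $S$ and $Q'$. The number of nodes of $S$ and the required side length of $Q'$ are $J^{O(J)}$, and Theorem~\ref{thm:main} follows.

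Most of the work lies in constructing one instance that has a ``fractional hubbing'' of constant cost, while every true hubbing costs $\Omega(J)$.

\paragraph{The basic instance}
Let $n=2\cdot5^k$. Define $\chi:\Z_n\to\{0,1\}$ to be $0$ on $\{0,\dots,n/2-1\}$ and $1$ elsewhere. An \emph{itinerary} $a$ assigns a value $a_B\in\Z_n$ to every block $B$ of every scale. For each time $t$, let $v_t(a)$ be the record consisting of $t$ and the values $a_B$ of the blocks $B$ that meet $(0,t]$. These records form the terminal set $W_0$. The terminal $v_t(a)$ is located at the node of $P(\chi\circ a)$ at time $t$, which the record determines.

The matrix $D^0$ is given by the cost function $A+\sum_{j=1}^JH_j$, where
\[
A=\E\, d\bigl(v_{t-1}(a),v_t(a)\bigr),\qquad
H_j=\frac{J}{w_j}\,\E\, d\bigl(v_{t_0+2w_j}(a),v_{t_0+2w_j}(a')\bigr).
\]
Here $a$ is a uniform itinerary, $t$ is uniform in $\{1,\dots,M\}$, and $(t_0,t_0+2w_j]$ is a uniform frame of scale $j$. The itinerary $a'$ is obtained from $a$ by adding an independent uniform sign $\pm1$ to the value of each of the $20^k$ blocks of scale $j$ in the first half of this frame.

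The term $A$ encourages the hub tree to follow each itinerary, and hence to remember which side of each block it took. The term $H_j$ asks it to forget small changes at scale $j$. A fractional solution can do both. A tree, we will see, must pay for forgetting separately at every scale.

\paragraph{A cheap fractional hubbing}
Let $T^*$ be the tree whose nodes are the initial segments of the paths $P(x)$, each adjacent to its extensions by one edge. Sending a segment to its last node is a homomorphism $\phi^*:T^*\to S$. The diameter of $T^*$ is at most $2M$. For distributions $\mu,\mu'$ on $V(T^*)$, let $\EM(\mu,\mu')$ be the least expected distance in $T^*$ under a coupling of the two.

The next lemma gives a solution to the earthmover relaxation of~\cite{CKNZ} on $T^*$. It uses the fact that many small independent perturbations add up only in the Euclidean norm. The same fact underlies Raz's counterexample to strong parallel repetition~\cite{Raz,BHHRRS}.

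\begin{lemma}\label{lem:frac}
There are distributions $\mu_v$ on $(\phi^*)^{-1}(\loc(v))$, for $v\in W_0$, such that
\[\sum_{\{v,v'\}}D^0_{vv'}\EM(\mu_v,\mu_{v'})\le7.\]
\end{lemma}
\begin{proof}
Let $h=\lceil n/(2J)\rceil$ and $\theta(q)=\frac{\pi}{2h}\sum_{i=0}^{h-1}\chi(q+i)$. Then $|\theta(q+1)-\theta(q)|\le\pi J/n$ for all $q\in\Z_n$. Moreover $\sin^2\theta(q)=\chi(q)$ for all but at most $2(h-1)\le n/J$ values of $q$, which we call \emph{exceptional}.

To sample from $\mu_{v_t(a)}$, choose independent bits $\xi_B$ with $\Pr(\xi_B=1)=\sin^2\theta(a_B)$. Let $x_B=\xi_B$ if $B\subseteq(0,t]$, and $x_B=\chi(a_B)$ otherwise. Return the segment of $P(x)$ up to time $t$. Its distribution depends only on $v_t(a)$, and it ends at $\loc(v_t(a))$.

Couple the distributions of $v_{t-1}(a)$ and $v_t(a)$ by using the same bits $\xi_B$. The two assignments $x$ can differ only on blocks that end at $t$ and have an exceptional value. If there is no such block, the segments are adjacent in $T^*$. Otherwise, if $j$ is the largest scale of such a block, they agree up to time $t-\ell_j$, and so are at distance at most $2\ell_j$. The term $A$ therefore contributes at most
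\[
1+\sum_{j=1}^J\frac1{\ell_j}\cdot\frac1J\cdot2\ell_j=3 .
\]

Now take a pair $a,a'$ as in $H_j$. For any distributions $\nu,\nu'$, the total variation distance is at most $\sqrt{1-F^2}$, where $F=\sum_\omega\sqrt{\nu(\omega)\nu'(\omega)}$. For the bits $\xi_B$ of the $20^k$ perturbed blocks, $F=\prod_B\cos(\theta(a_B)-\theta(a'_B))$. So these bits can be coupled to coincide except with probability
\[
\Bigl(\sum_B\bigl(\theta(a_B)-\theta(a'_B)\bigr)^2\Bigr)^{1/2}\le 20^{k/2}\,\frac{\pi J}{n}=\frac{\pi J}{2}\Bigl(\frac45\Bigr)^{k/2}\le\frac1{J^2}.
\]
Use the same bits on all other blocks. The two segments always agree up to time $t_0$, so they are at distance at most $4w_j$. Hence each $H_j$ contributes at most $4/J$.
\end{proof}

\paragraph{Every hubbing is expensive}
The following lemma is the heart of the argument. Its first step, finding a scale at which little length is wasted, is in the spirit of coarse differentiation (see~\cite{LR}).

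\begin{lemma}\label{lem:int}
Every unfolded hubbing of the basic instance into $Q$ costs at least $J/880$.
\end{lemma}
\begin{proof}
Let $(T,\phi,p)$ be an unfolded hubbing. Write $p_t(a)=p(v_t(a))$, and let $L_t(a)=d_T(p_{t-1}(a),p_t(a))$ be the length of \emph{step} $t$. For uniform $a$ and $t$, put
\[
\eta_j=\E\bigl(\min(L_t(a),w_j)\cdot[L_t(a)>r_j]\bigr).
\]
For any $L\geq 0$ we have $\sum_j\min(L,w_j)[L>r_j]\le2L$. Indeed, if $j$ is the last scale with $L>r_j$, its term is at most $L$, and the earlier terms sum to at most $\sum_{i<j}w_i\le r_j$. So we may fix a scale $j$ with $\eta_j\le2A/J$. We will show that
\begin{equation}\label{eq:goal}
H_j\ge J\bigl(\tfrac12-220\eta_j\bigr).
\end{equation}
This gives $440A+H_j\ge J/2$, and hence the lemma.

Drop the subscript from $r_j,\ell_j,w_j$. Fix a frame of scale $j$, and translate time so that it is $(0,2w]$. Fix also the values of all blocks except the blocks of scale $j$ in $(0,w]$. Until the last step of the proof, all itineraries have these fixed values. In particular $o=p_0(a)$ does not depend on $a$.

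Let $\tau$ and $y$ be the two coordinates of $\phi$, with $\tau$ translated as time was. Both are $1$-Lipschitz on $T$, and $\tau(p_t(a))=t$. For a node $z$ and an integer $s$ with $0\le s\le\tau(z)$, let $g_s(z)$ be the first node with $\tau=s$ on the path from $o$ to $z$. It exists because $\tau$ changes by $0$ or $\pm1/J$ along each edge. Then $g_{s'}(g_s(z))=g_{s'}(z)$ for $0\le s'\le s$, and
\begin{equation}\label{eq:gate}
d_T(z,z')\le\tau(z)-s\quad\Longrightarrow\quad g_s(z)=g_s(z').
\end{equation}
To see \eqref{eq:gate}, note that the last common node of the $o$-$z$ and $o$-$z'$ paths lies between $z$ and $z'$, and so has $\tau\ge s$.

For $0\le i\le k$, partition $(0,w]$ into \emph{intervals of level $i$}, each of length $20^i\ell$. Those of level $0$ are blocks, and every other one has $20$ \emph{children} in the level below. For such an interval $I=(e-|I|,e]$, define
\[
\Gamma_I(a)=g_e\bigl(p_{e+|I|}(a)\bigr).
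\]
Informally, this is what the tree remembers of the itinerary up to time $e$, once a further time $|I|$ has passed. It does not depend on blocks lying entirely after time $e+|I|$. We say that $I$ \emph{splits} $a$ and $a'$ if $\Gamma_I(a)\ne\Gamma_I(a')$.

Call a step $t\in(0,2w]$ of $a$ \emph{long} if $L_t(a)>r$. A long step \emph{shadows} the times $s$ with $|s-t|\le L_t(a)$. An interval $I=(e-|I|,e]$ is \emph{bad} for $a$ if either
\begin{itemize}
\item it has level $0$, and at least $\ell/4$ of its times are shadowed; or
\item it has positive level, and $L_t(a)>|I|/20$ for some $t\in(e-|I|,e+|I|]$.
\end{itemize}
Summing over the intervals of all levels contained in $I$, including $I$ itself, put
\[
\err_I(a)=\sum_{I'\subseteq I}\frac{|I'|}{|I|}\,[I'\text{ is bad for }a].
\]

Finally, a \emph{$\delta$-pair on $I$} is a random pair $(a,a')$ of itineraries of the following form. On the blocks of scale $j$ in $I$, their values are $x$ and $x+\delta \zeta$, where $x$ is a uniform vector over $\Z_n$ and $\zeta$ is an independent uniform vector of signs. On the other blocks of scale $j$ in $(0,w]$, their values are fixed arbitrarily, and may differ between $a$ and $a'$.

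\begin{claim}
If $I$ has level $i$ and $(a,a')$ is a $5^{k-i}$-pair on $I$, then
\[
\Pr(I\text{ splits }a,a')\ge\tfrac12-\E\bigl(\err_I(a)+\err_I(a')\bigr).
\]
\end{claim}

We prove the claim by induction on $i$.

\emph{Level $0$.} The shift is $n/2$, so $\chi(a_I)\ne\chi(a'_I)$. It suffices to show that $I$ splits the pair whenever it is bad for neither itinerary. In that case some time $s\in I$ with $\dist(s,\ell\Z)\ge\ell/4$ is shadowed for neither. The node $g=g_s(\Gamma_I(a))$ lies on the path from $p_0(a)$ to $p_{e+\ell}(a)$, and hence on the path from $p_{t-1}(a)$ to $p_t(a)$ for some $t\in(0,2w]$. Then $|t-s|\le d_T(g,p_t(a))\le L_t(a)$. Since $s$ is not shadowed, $L_t(a)\le r$. As $y(p_t(a))$ changes by at most $1$ per step, we get
\[|y(g)-y(p_s(a))|\le d_T(g,p_t(a))+|t-s|\le 2r.\]
The same argument applies to $a'$. If $I$ did not split the pair, the node $g$ would be common to both, and so $|y(p_s(a))-y(p_s(a'))|\le4r$. But the itineraries agree at all other scales, so by \eqref{eq:psi} this difference is $\dist(s,\ell\Z)/J\ge5r$.

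\emph{Reducing the shift.} Now let $i\ge1$ and $\delta=5^{k-i}$. We first show that any $\delta$-pair on an interval $I'$ of level $i-1$ satisfies
\begin{equation}\label{eq:fifth}
\Pr(I'\text{ splits }a,a')\ge\tfrac1{10}-\tfrac15\,\E\bigl(\err_{I'}(a)+\err_{I'}(a')\bigr).
\end{equation}
Write $\Gamma_{I'}(a)$ and $\Gamma_{I'}(a')$ as functions $F$ and $F'$ of the respective values on $I'$. Consider the sequence
\[
F(x),\ F'(x+\delta\zeta),\ F(x+2\delta\zeta),\ F'(x+3\delta\zeta),\ F(x+4\delta\zeta),\ F'(x+5\delta\zeta).
\]
Since $x$ is uniform and $\zeta$ is symmetric, any two consecutive terms differ with exactly the probability on the left of \eqref{eq:fifth}. So the first and last terms differ with at most five times that probability. The induction hypothesis applies to the first and last terms. The expected errors do not depend on the shift, since each itinerary on its own is uniform on $I'$. This proves \eqref{eq:fifth}.

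\emph{Combining the children.} Let $(a,a')$ be a $\delta$-pair on $I$. Let $I_1,\dots,I_{10}$ be either the odd-numbered or the even-numbered children of $I$, in order. Let $\mathcal F_c$ be the information given by the values of $a$ and $a'$ on the other ten children and on $I_1,\dots,I_c$. Let $Z_c$ be the event that $I_c$ splits the pair, and $Z=\bigcup_cZ_c$. A whole child separates $I_c$ from $I_{c+1}$, so $Z_c$ is determined by $\mathcal F_c$.

Put $\alpha_c=\min\{1/10,\Pr(Z_c\mid\mathcal F_{c-1})\}$. Inequality \eqref{eq:fifth} holds for every fixing of the values outside $I_c$, and its right side is at most $1/10$. Therefore
\[
\alpha_c\ge\tfrac1{10}-\tfrac15\,\E\bigl(\err_{I_c}(a)+\err_{I_c}(a')\mid\mathcal F_{c-1}\bigr).
\]
Partitioning $Z$ according to the first $Z_c$ that occurs, and using $\sum_c\alpha_c\le1$,
\[
\Pr(Z)\ge\sum_c\E\bigl(\alpha_c\,[\text{none of }Z_1,\dots,Z_{c-1}]\bigr)
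\ge\E\Bigl((1-[Z])\sum_c\alpha_c\Bigr)\ge\sum_c\E\alpha_c-\Pr(Z).
\]
Thus $\Pr(Z)\ge\frac12-\frac1{10}\sum_c\E(\err_{I_c}(a)+\err_{I_c}(a'))$. Averaging over the two choices of ten children gives
\begin{equation}\label{eq:child}
\Pr(\text{some child splits }a,a')\ge\frac12-\frac1{20}\sum_{I'\text{ child of }I}\E\bigl(\err_{I'}(a)+\err_{I'}(a')\bigr).
\end{equation}

Suppose that $I=(e-|I|,e]$ is not bad for $a$, and let $I'$ be a child ending at $e'$. Each step $t\in(e'+|I'|,e+|I|]$ has $L_t(a)\le|I'|\le t-1-e'$. By \eqref{eq:gate}, such a step does not change $g_{e'}(p_t(a))$. Hence
\[\Gamma_{I'}(a)=g_{e'}(p_{e+|I|}(a))=g_{e'}(\Gamma_I(a)).\]
So if $I$ is bad for neither itinerary and a child splits them, then $I$ splits them too. Since
$\err_I(a)=[I\text{ is bad for }a]+\frac1{20}\sum_{I'\text{ child}}\err_{I'}(a)$, the claim follows from \eqref{eq:child}.

\medskip
It remains to bound the error of the top interval $I^*=(0,w]$. Let $X(a)$ be the sum of $\min(L_t(a),w)$ over the long steps of the frame. A long step of length $L$ shadows at most $3\min(L,w)$ times of $I^*$. So level $0$ contributes at most $12X(a)/w$ to $\err_{I^*}(a)$.

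A step of length $L$ makes at most two intervals of each positive level bad. It does so only if it is long and the intervals have length at most $20\min(L,w)$. Summing the geometric series, the positive levels contribute at most $2\cdot\frac{20}{19}\cdot20X(a)/w$. Altogether, $\err_{I^*}(a)\le55X(a)/w$.

Now average over the frame and the values that were fixed. In $H_j$ both $a$ and $a'$ are uniform, so $\E X(a)=\E X(a')=2w\eta_j$. By the claim with $i=k$, the interval $I^*$ splits the pair with probability at least $\frac12-220\eta_j$. When it does, \eqref{eq:gate} gives $d_T(p_{2w}(a),p_{2w}(a'))>w$. This proves \eqref{eq:goal}.
\end{proof}

\paragraph{The reduction}
Manokaran, Naor, Raghavendra and Schwartz~\cite{MNRS} showed how to turn earthmover integrality gaps for metric labeling into Unique Games hardness. We follow their scheme, and use Theorem~\ref{thm:kkl} in the manner of Chawla et al.~\cite{CKKRS}. Since in our problem the tree of labels is chosen by the solution, we give the argument in full.

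\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For a large enough $m$, we can perturb the distributions of Lemma~\ref{lem:frac}, within their supports, so that all probabilities are multiples of $2^{-m}$ and the sum in the lemma is at most $8$. Let $\Omega=\{0,1\}^m$. Choose maps $f_v:\Omega\to V(T^*)$ that send the uniform distribution to $\mu_v$. By Birkhoff's theorem, for each pair $v,v'$ (taken in a fixed order) there is a permutation $\gamma_{vv'}$ of $\Omega$ with
\[\E_\omega\, d_{T^*}\bigl(f_v(\omega),f_{v'}(\gamma_{vv'}\omega)\bigr)=\EM(\mu_v,\mu_{v'}).\]
Put
\[
C=J/880,\qquad \rho=\frac1{2Mm|W_0|},\qquad K=\frac{2CJ}{\rho}.
\]
Take a rational $\kappa$ for this $K$ from Theorem~\ref{thm:kkl}, and put $R=8CJ/\kappa$. Choose $\varepsilon\in(0,1/2)$ smaller than both $1/(2MR|W_0|)$ and $\kappa^2/(32K^2)$. Let $\Sigma$ be given by Theorem~\ref{thm:ug}. All of these depend only on $J$.

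Given a unique game, create a terminal $(u,v,x)$ located at $\loc(v)$ for each $u\in U$, $v\in W_0$ and $x\in\Omega^\Sigma$. Let $(u,u')$ be a random edge of the game with a uniformly random orientation, so that $u$ and $u'$ have the same distribution. Let $x\in\Omega^\Sigma$ be uniform. Write $\pi=\pi_{uu'}$, define $\pi x$ by $(\pi x)_{\pi(\sigma)}=x_\sigma$, and let $\gamma_{vv'}$ act on $x$ coordinatewise. The traffic matrix is given by the cost function
\begin{align*}
&\sum_{\{v,v'\}}D^0_{vv'}\,\E\,d\bigl((u,v,x),(u,v',\gamma_{vv'}x)\bigr)\\
&\qquad+\rho\sum_v\sum_i\E\,d\bigl((u,v,x),(u,v,x^i)\bigr)
+R\sum_v\E\,d\bigl((u,v,x),(u',v,\pi x)\bigr),
\end{align*}
where $i$ ranges over the $m|\Sigma|$ bits of $x$. The construction takes polynomial time.

Suppose that a labeling $\lambda$ has value at least $1-\varepsilon$. Use the tree $T^*$, and place $(u,v,x)$ at $f_v(x_{\lambda(u)})$. The first term is at most $8$. Only $m$ bits of $x$ affect this placement, so the second term is at most $\rho|W_0|m\cdot2M=1$. The third is at most $R|W_0|\varepsilon\cdot2M\le1$. Hence $\opt(S)\le10$.

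Conversely, suppose that $(T,\phi,p)$ is an unfolded hubbing into $Q$ of cost at most $C/4=J/3520$. We show that the game has value greater than $\varepsilon$. Write $F_{uv}(x)=p(u,v,x)$.

Call $u$ \emph{settled} if, for every $v$, the function $F_{uv}$ takes some value $z_v$ with probability at least $3/4$. The nodes $z_v$ then form an unfolded hubbing of the basic instance, which costs at least $C$ by Lemma~\ref{lem:int}. For each pair $v,v'$, with probability at least $1/2$ both $F_{uv}(x)=z_v$ and $F_{uv'}(\gamma_{vv'}x)=z_{v'}$. So, conditioned on a settled $u$, the first term is at least $C/2$. It follows that $u$ is settled with probability at most $1/2$.

Define
\[
\Inf_i(u)=\sum_v\Pr_x\bigl(F_{uv}(x)\ne F_{uv}(x^i)\bigr),\qquad
\Delta(u,u')=\sum_v\Pr_x\bigl(F_{uv}(x)\ne F_{u'v}(\pi x)\bigr).
\]
Distinct nodes of $T$ are at distance at least $1/J$. The second and third terms therefore give $\E\sum_i\Inf_i(u)\le K/8$ and $\E\Delta(u,u')\le\kappa/32$. By Markov's inequality, with probability at least $\frac12-\frac38=\frac18$ the vertex $u$ is not settled and
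\[
\sum_i\Inf_i(u)\le K,\qquad\sum_i\Inf_i(u')\le K,\qquad\Delta(u,u')\le\kappa/4 .
\]

Consider such an edge. For some $v$, every value of $F_{uv}$ has probability less than $3/4$. Then some set of values has probability in $[1/4,3/4]$: take a single value of probability at least $1/4$ if there is one, and otherwise collect values greedily. Applying Theorem~\ref{thm:kkl} to the indicator of this set gives a bit $i$ with $\Inf_i(u)\ge\kappa$. If $i$ belongs to coordinate $\sigma$, the corresponding bit $i'$ of coordinate $\pi(\sigma)$ has
\[\Inf_{i'}(u')\ge\Inf_i(u)-2\Delta(u,u')\ge\kappa/2.\]

For each vertex of the game, list the coordinates $\sigma\in\Sigma$ that contain a bit $i$ with $\Inf_i\ge\kappa/2$ at that vertex. Choose its label independently and uniformly from the list, or arbitrarily if the list is empty. On an edge as above, both lists have size at most $2K/\kappa$, and they contain a matching pair $\sigma,\pi(\sigma)$. So the expected value of the labeling is at least $\frac18(\kappa/2K)^2>\varepsilon$.
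\end{proof}

\paragraph{Points in the plane}
To pass to spanning trees we use a theorem of Gupta~\cite{Gupta}. For any weighted tree $T$ and $X\subseteq V(T)$, there is a weighted tree $T'$ with node set $X$ such that $d_T\le d_{T'}\le8d_T$ on $X$.

\begin{proof}[Proof of Corollary~\ref{cor:plane}]
Take an instance from Theorem~\ref{thm:gap}, and put terminal $i$ at the point $\psi(\loc(i))$. For now we allow points to coincide.

Suppose that there is an unfolded hubbing $(T,\phi,p)$ into $S$ of cost at most $10$. Apply Gupta's theorem with $X=p(W)$. Represent each node of $X$ by one of the terminals placed there, and join the others directly to their representative. This gives a spanning tree on $W$. The Euclidean length of an edge of $T'$ is at most twice the distance of its ends in $T$, and so at most twice its length in $T'$. The remaining edges have length zero. Hence the spanning tree costs at most $160$.

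Conversely, routing each edge of a spanning tree along a shortest path of $Q$ gives a hubbing whose cost is larger by a factor of at most $\sqrt2$. So if $\opt(Q)>J/3520$, every spanning tree costs more than $J/5000$.

Finally, move the points to distinct rational positions, each by at most $1/(2|W|\sum D_{ij})$. This changes the cost of any spanning tree by at most $1$. Since $J$ is arbitrary, the corollary follows.
\end{proof}

\section{Connection to random tree embeddings}\label{sec:embed}

A random weighted graph $G'$ on the node set of $G$ has \emph{stretch} $\alpha$ if $d_{G'}\ge d_G$ always, and $\E\,d_{G'}(x,y)\le\alpha\,c(xy)$ for every edge $xy$ of $G$. Stretches multiply when such constructions are composed.

A random tree $T$ of stretch $\alpha$ gives an $\alpha$-approximation for \rndhh{} in expectation, for every universe. This observation is due to Gupta (see~\cite{FSTW}). Attach each terminal to its location in $T$, use shortest paths as cables, and prune unused leaves. Let $u^*(e)$ be the total capacity on edge $e$ in an optimal solution. The cable of a tree edge $f$ needs no more capacity than $u^*$ places on the cut of $G$ that $f$ defines. So the cost is at most $\sum_{xy\in E}u^*(xy)\,d_T(x,y)$, and the expectation of this is at most $\alpha$ times the optimum.

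Gupta, Newman, Rabinovich and Sinclair~\cite{GNRS} proved that every weighted outerplanar graph has an efficiently samplable random tree of stretch at most an absolute constant $C_0$. We extend this to every proper minor-closed subclass of the series-parallel graphs. Thus no smaller minor-closed class can replace the series-parallel networks in Theorem~\ref{thm:main}, unless NP has randomized polynomial time algorithms.

\begin{theorem}\label{thm:minimal}
For every series-parallel graph $H$ there is a constant $\alpha$ such that every series-parallel network with no $H$ minor, with any edge costs, has a random tree of stretch $\alpha$ that can be sampled in polynomial time. Hence \rndhh{} has a randomized $\alpha$-approximation on these networks.
\end{theorem}
\begin{proof}
We may contract edges of cost zero. We may also treat the $2$-connected components and bridges separately, and glue the resulting trees at the cut nodes. So we may assume that $G$ has two \emph{poles}, and is built from single edges by binary series and parallel compositions~\cite{Duffin}. Fix such a decomposition. We begin with a special case, handled much like pathwidth two in~\cite{LS}.

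\begin{lemma}\label{lem:ladder}
If in every series composition one of the two parts is a single edge, then $G$ has a random tree of stretch $11$.
\end{lemma}
\begin{proof}
We grow $T$ while descending the decomposition, giving each tree edge $xy$ the length $d_G(x,y)$. This ensures $d_T\ge d_G$. On entering a part with poles $s,t$, we maintain $\E\,d_T(s,t)\le4d_G(s,t)$. Start with an edge between the poles of $G$. A parallel composition introduces no new node, and we enter both parts.

In a series composition, say the parts are an edge $sv$ and a graph with poles $v,t$. Let $\lambda=d_G(s,v)$, $\delta=d_G(s,t)$ and $\delta'=d_G(v,t)$, so that $|\delta-\delta'|\le\lambda$. Independently of earlier choices, attach $v$ to $t$ with probability $q=\min(1,2\lambda/\delta)$, and to $s$ otherwise. If $q=1$, then $d_T(v,t)=\delta'$. If $q<1$, then $\delta'\le3\delta/2$, and
\[
\E\,d_T(v,t)\le q\delta'+\lambda+4(1-q)\delta\le3\lambda+\lambda+4(\delta-2\lambda)\le4\delta' .
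\]
So we may enter the second part. In both cases,
\[\E\,d_T(s,v)\le(1-q)\lambda+q(\delta'+4\delta)\le\lambda+5q\delta\le11\lambda.\]
Every edge of $G$ is either such an edge $sv$ or a part that we enter.
\end{proof}

Give each part of the decomposition a \emph{rank}. An edge has rank $0$. A composition of two parts of the same rank $i$ has rank $i+1$ if it is in series and $i$ is even, or if it is in parallel and $i$ is odd. Every other composition has the larger of the two ranks.

Let $U_0$ be an edge, and let $U_{i+1}$ consist of two copies of $U_i$, in series for even $i$ and in parallel for odd $i$. Each part of a composition is a minor of the whole, with poles preserved. So by induction a part of rank $i$ has $U_i$ as such a minor. Likewise, every graph built by series and parallel compositions is such a minor of $U_i$ for all large $i$. The graph $H$ is a subgraph of a $2$-tree, which can be built in this way. Therefore the rank of $G$ is bounded in terms of $H$.

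Let $C_1=\max(11,C_0)$. We show by induction that a graph of rank $i$ has a random tree of stretch $(3C_1)^i$. A graph of rank $0$ has only two nodes. For $i\ge1$, call the maximal parts of rank less than $i$ \emph{pieces}. The \emph{skeleton} is obtained by replacing each piece by an edge between its poles.

If $i$ is even, no series composition has two parts of rank $i$, so Lemma~\ref{lem:ladder} applies to the skeleton. If $i$ is odd, then every parallel composition of the skeleton has a single edge as one part. By induction over the compositions, the skeleton can then be drawn with its nodes on a line, its poles at the ends, and its edges as noncrossing arcs above the line. So it is outerplanar. In both cases the skeleton has a random tree of stretch $C_1$, whatever its edge lengths.

We now transform $G$ in three steps.
\begin{enumerate}
\item Replace each piece by a random tree of stretch $(3C_1)^{i-1}$.
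\item In each of these trees, let $\Lambda$ be the length of the path between the poles. Delete one edge of this path, chosen with probability proportional to its length, and join the poles by a new edge of length $\Lambda$. An edge of length $\lambda$ is deleted with probability at most $\lambda/\Lambda$, and its ends are then at distance at most $2\Lambda$. So this step has stretch $3$.
\item The graph is now the skeleton with trees hanging from its nodes. Replace the skeleton by a random tree of stretch $C_1$.
\end{enumerate}
The result is a tree of stretch $(3C_1)^i$, and each step takes polynomial time.
\end{proof}

Random trees of constant stretch also exist for graphs of bounded outerplanarity~\cite{CGNRS} and of bounded pathwidth~\cite{LS}. Together with our results, this suggests that one obstruction decides the matter for all minor-closed classes.

\begin{conjecture}
\rndhh{} has a randomized constant-factor approximation on a minor-closed class of networks if and only if the class omits some series-parallel graph.
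\end{conjecture}

Theorem~\ref{thm:main} gives the ``only if'' direction, unless NP has randomized polynomial time algorithms. Theorem~\ref{thm:minimal} gives the ``if'' direction for classes of treewidth at most two. We leave the general case open, as well as the factor of $\log\log N$ between Theorem~\ref{thm:main} and the upper bound.

\end{document}
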